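# Estimating All Distinct Ratios to Constant Additive Error in One Pass and Strongly Sublinear Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distinct ratio of a set of attributes is the number of values it takes in a table, divided by the number $n$ of tuples. Motwani and Xu identified the estimation of this ratio as the obstacle to finding minimum $\beta$-distinct quasi-identifiers in small space. Sampling cannot remove the obstacle: a small constant additive error requires $\Omega(n/\log n)$ sampled tuples, even for one attribute set.

We show that one pass and $n^{1-\Omega(\epsilon^2)}\,\mathrm{poly}(\ell)$ bits suffice to estimate the distinct ratios of *all* attribute sets within $\pm\epsilon$, with high probability. Here $\ell\ge\log n$ bounds the bit length of a tuple. The theorem holds for any fixed family of $2^\ell$ count-distinct queries computable in $\mathrm{poly}(\ell)$ space. With slack $\epsilon$ in the ratio, it yields quasi-identifiers of optimal size and maskings of optimal utility. We also prove that, for small fixed $\epsilon$, any constant number of passes requires $n^{1-O(1/\log(1/\epsilon))}$ bits for the estimation problem. The optimal exponent is therefore below 1 for every fixed $\epsilon$, and tends to 1 as $\epsilon\to0$. The results concern space: our algorithm does not run in polynomial time.

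## 1. INTRODUCTION

Attributes that are harmless separately may together identify most of the people in a table [20]. A publisher therefore needs to know how identifying each combination of attributes is. With $m$ attributes there are $2^m$ combinations, and the relevant ones are often unknown when the table is scanned.

Motwani and Xu [18] measured identifying power by the separation ratio and the distinct ratio. For separation, a sample whose size is independent of $n$ serves all attribute sets. For the distinct ratio, a sample of $O(\sqrt{mn})$ tuples tells keys from sets that are far from being keys. They could not treat a general target ratio $\beta$ in the same way, because small samples do not determine the distinct ratio [18, Section 2.5]. Their masking algorithm guarantees privacy but has no guarantee on utility.

Later work made this difficulty precise. Estimating one distinct ratio to a small constant additive error takes $\Theta(n/\log n)$ sampled tuples [22, 25]. A streaming sketch handles one attribute set in logarithmic space [14], but the set must be named in advance, so all sets together cost $2^m$ sketches. To our knowledge, these two approaches give the best earlier worst-case bounds. Once $m$ exceeds $\log n$, both need nearly linear space.

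We show that a polynomial saving is possible on every table. The reason is that the large groups of agreeing tuples, which defeat sampling, cannot stay hidden under many queries at once. If a tuple meets the same partners under many queries, we can afford to record those partners for a sample of tuples. If it keeps meeting different partners, a sample contains enough of them to predict where the tuple will fall. Our algorithm combines these two observations.

### 1.1 Definitions and Overview of Results

A table is a sequence of tuples $x_1,\dots,x_n$ from $\mathcal U=\{0,1\}^\ell$, where $\ell\ge\max(m,\log n)$. Repeated tuples are allowed. The table and its order are arbitrary, but are fixed before the algorithm makes its random choices. The algorithm knows $n$. Logarithms are to base 2.

A *query* is a map $h$ defined on $\mathcal U$. We fix a family $H$ of at most $2^\ell$ queries, indexed by $\ell$-bit strings. We assume that $h(y)$ can be computed from $y$ and the index of $h$ in $\mathrm{poly}(\ell)$ space. The main example is the family of projections onto attribute sets $A$. Other examples are selections followed by projections, and generalizations of attribute values.

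Let $D_k(h)$ be the number of values that occur at least $k$ times among $h(x_1),\dots,h(x_n)$. The *distinct ratio* of $A$ is $D_1(A)/n$. The set $A$ is a *$\beta$-distinct quasi-identifier* if this ratio is at least $\beta$.

| | zip | job | car |
|---|---|---|---|
| 1 | 10 | nurse | red |
| 2 | 10 | nurse | blue |
| 3 | 10 | cook | red |
| 4 | 20 | cook | red |

Table 1: For $A=\{zip,job\}$ we have $D_1(A)=3$ and $D_2(A)=1$. The distinct ratio is $0.75$.

**All Distinct Counts Problem:** given $k$ and $\epsilon$, read the table and keep a summary from which $D_k(h)$ can be estimated within $\epsilon n$ for every $h\in H$.

Our results are as follows.

1. For $k\le1/\epsilon$, we solve this problem with high probability in one pass and $n^{1-\Omega((\epsilon/k)^2)}\mathrm{poly}(\ell)$ bits, including working memory. Running time is unrestricted. (Section 2.3)
2. For projections and small fixed $\epsilon$, a constant number of passes requires $n^{1-O(1/\log(1/\epsilon))}$ bits when $k=1$. If all $D_k$ are wanted, the optimal exponent of $n$ is $1-\epsilon^{\Theta(1)}$. (Section 2.1)
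3. The summary finds and masks $\beta$-distinct quasi-identifiers with no loss in size or utility, given slack $\epsilon$ in the ratio. It also estimates how many tuples violate $k$-anonymity under each query. (Section 3)

## 2. ESTIMATING ALL DISTINCT COUNTS

Section 2.1 states the lower bound, which shows what form an upper bound can take. We then give two tools (Section 2.2), the algorithm (Section 2.3) and its analysis (Section 2.4).

### 2.1 Hardness Result

**THEOREM 1.** *Fix an integer $r\ge2$, and let $\epsilon_1=4^{-r}/(16r)$ and $\epsilon_2=r^{-3/2}/64$. For infinitely many $n$ the following holds for tables with $O_r(\log n)$ attributes of $O(r)$ values each. An algorithm with $p$ passes and $M$ bits of memory must have $pM=\Omega_r(n^{1-1/r})$ if it performs any one of these tasks with probability at least $2/3$:*

*(a) estimate $D_1(A)$ within $\epsilon_1n$, for one set $A$ named after the last pass;*

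*(b) estimate $D_r(A)$ within $\epsilon_2n$, for one set $A$ named after the last pass;*

*(c) for a certain $\beta=\beta(r)$, output a $(\beta-\epsilon_1)$-distinct quasi-identifier that is no larger than the smallest $\beta$-distinct one.*

The proof is in the appendix. Together with Theorem 4 below, it places the optimal exponent for distinct ratios between $1-O(1/\log(1/\epsilon))$ and $1-\Omega(\epsilon^2)$.

For $k>1/\epsilon$ we have $D_k<\epsilon n$, so zero is a valid estimate. Hence the optimal exponent for estimating all $D_k$ lies between $1-O(\epsilon^{2/3})$ and $1-\Omega(\epsilon^4)$.

### 2.2 Samples and Polynomials

We refer to tuples by their *positions* $i\in[n]$. A *sample of rate $\rho$* contains each position independently with probability $\rho$. A *batch* consists of $q$ independent samples of the same rate, where $q$ is chosen in Section 2.3.

**LEMMA 2.** *Let real numbers $a_S$ be given for the nonempty sets $S\subseteq[n]$ of size at most $t$. Suppose that $\sum_S|a_S|\le\alpha$, and that $\sum_{S\ni i}|a_S|\le\alpha'$ for every $i$. For each sample $R$ in a batch of rate $\rho$, compute $\sum_{S\subseteq R}a_S\rho^{-|S|}$. Except with probability $e^{-q/8}$, the median of these values is within $\sqrt{4t\alpha\alpha'\rho^{-t}}$ of $\sum_Sa_S$.*

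PROOF. Each value has expectation $\sum_Sa_S$ and variance
$$\sum_{S,S'}a_Sa_{S'}\big(\rho^{-|S\cap S'|}-1\big)\le\rho^{-t}\sum_{S\cap S'\ne\emptyset}|a_Sa_{S'}|\le t\alpha\alpha'\rho^{-t}.$$
By Chebyshev's inequality it misses the stated interval with probability at most $1/4$. Hoeffding's inequality gives the bound for the median. □

A sparse sample can thus count small sets of agreeing tuples. The next lemma converts such counts into distinct counts. Its proof is in the appendix.

**LEMMA 3.** *There is an absolute constant $C\ge1$ with the following property. Let $k\ge1$ be an integer, $0<\eta\le1/3$, and $t=\lceil Ck(k+\log(1/\eta))\rceil$. Some polynomial $P(s)=\sum_{j=1}^tb_j\binom sj$ with $|b_j|\le2^{j+1}$ satisfies, for every integer $s\ge0$,*
$$\big|P(s)-\mathbf 1[s\ge k]\big|\le\eta\sum_{j=1}^t\binom{\lceil s/k\rceil}{j}.$$

The error is large when $s$ is large. The purpose of the algorithm is to control this error for all queries simultaneously.

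### 2.3 The Decoy Algorithm

We may assume that $1/\epsilon$ is an integer. Apply Lemma 3 with $\eta=(\epsilon/4)2^{-606/\epsilon}$. For $k\le1/\epsilon$ this gives $1/\epsilon\le t=O(k/\epsilon)$. Put
$$q=\lfloor n^{1/(30t^2)}\rfloor,\qquad L=q^4,\qquad\kappa=q^{-12t}.$$
If $q<100\ell$, store the whole table. This takes $n\ell\le100\ell^2n^{1-1/(30t^2)}$ bits. From now on assume $q\ge100\ell$. Then $30t^2\le\log n\le\ell$, so also $q\ge100t\ge100/\epsilon$.

**Samples.** The table is read in $q$ consecutive nonempty *blocks* of at most $\lceil n/q\rceil$ tuples. Each block stays in a buffer for $L$ *rounds*, so there are $q^5$ rounds in total. From the start of the pass we collect the following independent samples, storing both positions and tuples:

- a *closing sample* of rate $1/q$;
- two batches of rate $q^{-7}$ for each of the $q^5$ rounds;
- one batch of rate $q^{-21t}$, whose members are called *anchors*.

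**Cells.** A *cell* of $h$ is a nonempty set $h^{-1}(v)\subseteq\mathcal U$. Cells of different queries are regarded as different, and there are at most $2^{2\ell}$ cells in all. Write $u_h(y)$ for the cell of $h$ containing $y$. Position $i$ *lies in* $u$ if $x_i\in u$.

Every cell has a weight $w(u)$, initially 1. Whenever a block has been read, each cell that now contains a member of the closing sample becomes *closed*, and its weight becomes 0. The other cells are *open*.

**Links and potentials.** The algorithm will *link* certain pairs of positions. A set of positions is *independent* if it contains no linked pair. Each position has an activity $\theta_i$, initially 0, and we write $\theta^S=\prod_{i\in S}\theta_i$. Define
$$Z(u)=\sum_S\theta^S,\qquad\Phi(h)=n+\sum_{u\text{ a cell of }h}w(u)Z(u).$$
The first sum ranges over the nonempty independent sets of at most $t$ positions that have been read and lie in $u$.

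A round for the block $B$ has five steps. Every estimate is the median described in Lemma 2.

1. Use the round's first batch to estimate $\Phi(h)-n$ for every $h$, and add $n$ to obtain $\hat\Phi(h)$. Let $\pi$ be the distribution on $H$ proportional to $\hat\Phi(h)^{\ell-1}$.
2. For $y,y'\in\mathcal U$, let $K(y,y')$ be the probability, over $h\sim\pi$, that $y$ and $y'$ belong to the same open cell of $h$. Link every pair $i<j$ with $j\in B$ and $K(x_i,x_j)>\kappa$. If $i$ is an anchor, add $(j,x_j)$ to its *list*.
3. Let $Z^y(u)$ be the part of $Z(u)$ contributed by sets $S$ with $K(x_i,y)\le\kappa$ for all $i\in S$. Use the second batch to obtain, for every $y\in\mathcal U$, an estimate $\hat g(y)$ of the *score*
$$g(y)=\mathbb E_{h\sim\pi}\big[w(u_h(y))\,Z^y(u_h(y))\big].$$
4. Consider the measures $\nu\ge0$ on $\mathcal U$ with $\nu(\mathcal U)\le|B|$ and $\nu(u)\le q^2$ for every open cell $u$. By a deterministic rule, choose one for which $\sum_y\nu(y)\hat g(y)$ is at least half the maximum. We call $\nu$ the *decoys*.
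5. Multiply the weight of each open cell $u$ by $1-64\nu(u)/L$. Increase $\theta_j$ by $1/L$ for each $j\in B$.

Decoys need not be tuples of the table. They are chosen to hit crowded cells about as strongly as the real block does. The weight they remove then offsets the growth of $Z$.

After the pass, call a cell *kept* if $w(u)\ge2^{-512/\epsilon}$. A position in $u$ *survives in $u$* if it is linked to fewer than $k$ later positions in $u$. Let $s(u)$ be the number of survivors. On query $h$, use the anchors to estimate
$$F(h)=\sum_{u\text{ a kept cell of }h}P(s(u)),$$
and return the estimate. This sum has the form required by Lemma 2. We take $a_S=b_{|S|}$ if $S$ consists of survivors of a single kept cell of $h$, and $a_S=0$ otherwise.

Only the buffer, the samples and the lists are stored. By induction on the rounds, $w,\pi,K,\hat g$ and $\nu$ are determined by the stored samples. Indeed, an estimate uses only sets of sampled positions, and whether two such positions are linked can be read off from the functions $K$. Whether an anchor survives can be read off from its list. The algorithm gives up if it exceeds the storage bounds proved below.

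**THEOREM 4.** *There is an absolute constant $c>0$ such that, for $0<\epsilon\le1/2$ and $1\le k\le1/\epsilon$, the Decoy Algorithm runs in one pass and $n^{1-c(\epsilon/k)^2}\mathrm{poly}(\ell)$ bits of space. With probability at least $1-2^{-\ell}$, its answer is within $\epsilon n$ of $D_k(h)$ simultaneously for all $h\in H$.*

### 2.4 Analysis

We first show that the samples behave as intended.

**LEMMA 5.** *With probability at least $1-2^{-\ell}$, all of the following hold.*

*(a) Whenever a round or a query is executed, each open cell contains at most $q^2$ positions that have been read.*

*(b) In every round, $|\hat\Phi(h)-\Phi(h)|\le n/q$ for all $h$, and $|\hat g(y)-g(y)|\le1$ for all $y$.*

*(c) For every $h$, the answer is within $n/q$ of $F(h)$.*

*(d) The closing sample has at most $2n/q$ members, and $O(n/q)$ tuples are stored altogether.*

PROOF. The closing sample misses the first $q^2$ positions of a given cell with probability at most $e^{-q}$. So (a) fails with probability at most $2^{2\ell}e^{-q}$. Fix a closing sample for which it holds. An open cell then contains at most $q^{2t}$ nonempty sets of at most $t$ read positions.

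The coefficients of each estimated sum depend only on the table, the closing sample and batches used earlier. We condition on these and apply Lemma 2 to the current batch. Using $4t\le q$, $2^{t+1}\le q^t$ and $n\ge q^{30t^2}$, we get the following bounds.

| Sum | $\alpha$ | $\alpha'$ | $\rho$ | Error at most |
|---|---|---|---|---|
| $\Phi(h)-n$ | $nq^{2t}$ | $q^{2t}$ | $q^{-7}$ | $\sqrt{nq^{12t}}\le n/q$ |
| $g(y)$ | $q^{2t}$ | $\kappa q^{2t}$ | $q^{-7}$ | $\sqrt{\kappa q^{12t}}=1$ |
| $F(h)$ | $nq^{3t}$ | $q^{3t}$ | $q^{-21t}$ | $\sqrt{nq^{28t^2}}\le n/q$ |

The important entry is $\alpha'$ for $g(y)$. Position $i$ contributes only through queries that put $x_i$ and $y$ in the same open cell. These queries have probability $K(x_i,y)$, and $i$ is excluded from $Z^y$ unless this probability is at most $\kappa$.

There are at most $3q^52^\ell$ estimates, each failing with probability at most $e^{-q/8}$.

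The three kinds of samples have expected total sizes $n/q$, $2n/q$ and $nq^{1-21t}$. Each expectation is at least $q$. Unconditionally, each total therefore exceeds twice its expectation with probability at most $e^{-q/3}$.

By (a), in every round $\sum_jK(x_i,x_j)\le q^2$, where $j$ ranges over the read positions. A list thus gains at most $q^2/\kappa$ entries per round, and at most $q^{12t+7}$ overall. The total length of the lists is at most $2nq^{8-9t}\le2n/q$.

Since $q\ge100\ell\ge3000$, the failure probabilities sum to less than $2^{-\ell}$. □

The next lemma is the main step. Without the decoys, we would only have the bound $\Phi(h)\le n+nq^{2t}$.

**LEMMA 6.** *If the events of Lemma 5 hold, then at the end of the pass $\Phi(h)\le2e^{64}n$ for every $h\in H$.*

PROOF. Let $\Psi=\sum_h\Phi(h)^\ell$. Initially $\Psi\le(2n)^\ell$. Reading positions of activity zero, closing cells and adding links cannot increase any $\Phi(h)$.

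Consider one round. Below, $\Phi$ and $\Psi$ denote their values in Step 1. The symbols $w,Z,Z^y$ denote values after Step 2, and primes denote values after Step 5.

*Change for one query.* For an open cell $u$, expanding the products of activities gives
$$Z'(u)-Z(u)=\sum_TL^{-|T|}Z_T.$$
Here $T$ ranges over the nonempty sets of positions of $B$ lying in $u$. The coefficient $Z_T$ is the sum of $\theta^S$ over the sets $S$ of read positions in $u$, possibly empty, such that $S\cap T=\emptyset$ and $S\cup T$ is independent of size at most $t$.

Let $j\in T$. No member $i$ of such an $S$ is linked to $j$, so Step 2 ensures $K(x_i,x_j)\le\kappa$. Hence $Z_T\le1+Z^{x_j}(u)$. Also
$$\sum_{T\ni j}L^{-|T|}\le L^{-1}(1+1/L)^{q^2}\le2/L.$$
Charging each $T$ to its smallest member, we obtain $\Phi'(h)\le\Phi(h)+I(h)-J(h)$, where
$$I(h)=\frac2L\sum_{j\in B}w(u_h(x_j))\big(1+Z^{x_j}(u_h(x_j))\big),$$
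$$J(h)=\frac{64}L\sum_{u\text{ a cell of }h}\nu(u)w(u)Z(u).$$
An open cell has at most $q^2$ read positions, and its decoy mass is at most $q^2$. So both $I(h)$ and $J(h)$ lie between 0 and $64\Phi(h)/q^2\le\Phi(h)/\ell$.

*Average change.* Put $\Gamma=\sum_{j\in B}g(x_j)$. By the definition of the score,
$$\mathbb E_\pi I\le\frac2L(|B|+\Gamma).$$
The measure placing one unit on $x_j$ for each $j\in B$ is feasible in Step 4, by Lemma 5(a). Using Lemma 5(b) twice, we get
$$\sum_y\nu(y)g(y)\ge\sum_y\nu(y)\hat g(y)-|B|\ge\frac{\Gamma-|B|}2-|B|.$$
Since $Z\ge Z^y$, it follows that $\mathbb E_\pi J\ge\frac{32}L(\Gamma-3|B|)$. The terms in $\Gamma$ now cancel:
$$\mathbb E_\pi[4I-J/4]\le32|B|/L.\tag{1}$$

*Change in $\Psi$.* For $a,b\in[0,1]$ we have $e^{a-b}\le(1+2a)(1-b/2)\le1+2a-b/2$. Taking $a=\ell I(h)/\Phi(h)$ and $b=\ell J(h)/\Phi(h)$ gives
$$\Phi'(h)^\ell\le\Phi(h)^\ell+\ell\,\Phi(h)^{\ell-1}\big(2I(h)-J(h)/2\big).$$
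By Lemma 5(b), $|\hat\Phi(h)-\Phi(h)|\le\Phi(h)/(2\ell)$. Thus $\hat\Phi(h)^{\ell-1}$ and $\Phi(h)^{\ell-1}$ are within a factor 2 of each other. Summing over $h$, and using (1) and $\Phi(h)\ge n$, we find
$$\Psi'-\Psi\le\ell\Big(\sum_h\hat\Phi(h)^{\ell-1}\Big)\mathbb E_\pi[4I-J/4]\le\frac{64\ell|B|}{nL}\,\Psi.$$
The quantities $|B|/(nL)$ sum to 1 over all rounds. The final value of $\Psi$ is therefore at most $(2n)^\ell e^{64\ell}$. Take $\ell$-th roots. □

PROOF OF THEOREM 4. Assume the events of Lemma 5, and fix $h$.

*Few cells are discarded.* At most $2n/q$ cells of $h$ are closed. For each cell, let $\lambda(u)$ be the sum of $64\nu(u)/L$ over all rounds. The cells of $h$ partition $\mathcal U$, so their values $\lambda(u)$ sum to at most $64n$.

Since $1-x\ge4^{-x}$ on $[0,1/2]$, a cell that is open at the end has $w(u)\ge4^{-\lambda(u)}$. If it is not kept, then $\lambda(u)>256/\epsilon$. Hence at most $2n/q+\epsilon n/4$ cells of $h$ are not kept.

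*The polynomial is accurate on the kept cells.* A position with fewer than $k$ later positions in its cell always survives. So $s(u)\ge k$ exactly when $u$ contains at least $k$ positions.

Color the survivors of $u$ greedily from last to first, giving linked positions different colors. This uses at most $k$ colors, so $u$ contains an independent set of size $\lceil s(u)/k\rceil$. All activities equal 1 at the end, and therefore
$$\sum_{j=1}^t\binom{\lceil s(u)/k\rceil}j\le Z(u).$$
By Lemmas 3 and 6, the total error of $P$ over the kept cells of $h$ is at most
$$\eta\sum_{u\text{ kept}}Z(u)\le\eta\,2^{512/\epsilon}\,\Phi(h)\le\eta\,2^{512/\epsilon}\,2^{94}n\le\epsilon n/4.$$

Adding the sampling error from Lemma 5(c), the answer differs from $D_k(h)$ by at most $\epsilon n/2+3n/q\le\epsilon n$.

The stored data occupy $O(n\ell/q)$ bits. Section 7.2 shows that all computations fit in $q^5\mathrm{poly}(\ell)$ further bits. Since $q^5\le n/q$ and $t=O(k/\epsilon)$, the space bound follows. □

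## 3. FINDING AND MASKING QUASI-IDENTIFIERS

All estimates are correct at once, so we may optimize over them. This gives relaxed solutions to the three distinct-ratio problems of [18].

**THEOREM 7.** *After one pass in $n^{1-\Omega(\epsilon^2)}\mathrm{poly}(\ell)$ bits, with probability at least $1-2^{-\ell}$, the following can be produced for every $\beta\in[\epsilon,1]$. The space bound is the same, and time is unrestricted.*

*(a) A $(\beta-\epsilon)$-distinct quasi-identifier that is no larger than the smallest $\beta$-distinct one, provided the latter exists.*

*(b) An attribute set of distinct ratio at most $\beta$ that is as large as every set of ratio at most $\beta-\epsilon$, provided a set of the latter kind exists.*

*(c) An enumeration of pairwise incomparable $(\beta-\epsilon)$-distinct quasi-identifiers such that every $\beta$-distinct quasi-identifier contains one of them.*

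PROOF. Apply Theorem 4 to projections, with $k=1$ and error $\epsilon/2$. Every $\beta$-distinct set has estimated ratio at least $\beta-\epsilon/2$, and every set with such an estimate is $(\beta-\epsilon)$-distinct. For (a), output a smallest such set. For (c), output all inclusion-minimal ones.

For (b), output a largest set with estimated ratio at most $\beta-\epsilon/2$. Its true ratio is at most $\beta$, and every set of true ratio at most $\beta-\epsilon$ is a candidate. □

The distinct ratio is monotone, so publishing the set in (b) reveals no quasi-identifier of ratio above $\beta$. The same proof applies to attribute costs or utilities chosen after the pass.

We can also measure $k$-anonymity directly. Let $V_k(h)$ be the number of tuples whose value under $h$ occurs fewer than $k$ times. These are the tuples that must be suppressed to make the release $h(x_1),\dots,h(x_n)$ $k$-anonymous.

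**THEOREM 8.** *One pass and $n^{1-\Omega(\epsilon^2/k^4)}\mathrm{poly}(k,\ell)$ bits suffice, with unrestricted time, to estimate $V_k(h)$ within $\epsilon n$ for all $h\in H$, with probability at least $1-2^{-\ell}$.*

PROOF. Checking the contribution of each value shows that $V_k=D_1+\dots+D_{k-1}-(k-1)D_k$. Run Theorem 4 in parallel for $D_1,\dots,D_k$, with error $\epsilon/(2k)$ and with $\ell$ padded to $\ell+k$. Take a union bound. □

## 4. RELATED WORK

The problems studied here come from Motwani and Xu [18]. Hildebrant, Le, Ta and Vu [13] improved their sample bounds for the separation ratio. The limits of sampling for distinct counts were established by Charikar et al. [7], Raskhodnikova et al. [19], Valiant and Valiant [22], and Wu and Yang [25]. Those bounds do not apply to our algorithm, because the lists of the anchors depend on the entire stream.

Gibbons's distinct sampling [11] allows selection predicates to be chosen after the scan, but fixes the counted attributes beforehand. Freitag and Neumann [9] combine sketches and samples into a practical estimator for arbitrary attribute combinations.

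The closest work is that of Cormode, Dickens and Woodruff [8], who study distinct counts of projections named after the stream, with *relative* error. Their upper bounds trade space exponential in $m$ against an approximation factor exponential in $m$. Their lower-bound construction, taken with a constant query size $a$ and a constant alphabet, forces $\Omega(n)$ bits for a constant-factor approximation with $O(n^{1/a})$ attributes. So Theorem 4 has no analogue for relative error.

Several of our ingredients are known:

- Recording what follows a sampled position goes back to Alon, Matias and Szegedy [1].
- Polynomial approximation is used for inclusion–exclusion in [16] and for distinct counts in [25].
- Katz and Trevisan [15] use the fact that a sparse sample contains some members of a well-spread family of small sets.
- Fitting synthetic data to a family of tests appears in [12, 21].
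- The power-sum potential is standard in online load balancing [4].

To our knowledge, the combination of links and decoys that gives Lemma 6 is new.

Our hard distribution is a variant of Boolean hidden hypermatching [10, 23]; see [3] for related multi-pass problems. Here only polynomially many hypermatchings are available. We handle this with an entropy identity known in coding theory as the area theorem [2].

## 5. CONCLUSIONS AND FUTURE WORK

For every fixed additive error, all distinct ratios of a table can be summarized in one pass with a polynomial saving in the dependence on $n$. Sampling alone saves only a logarithmic factor. The saving in the exponent must vanish as the error tends to zero.

Two questions remain open. The first is the exact exponent for $k=1$, where the saving lies between $\Omega(\epsilon^2)$ and $O(1/\log(1/\epsilon))$. The second is running time. Our algorithm searches all possible tuples and all queries, and it recomputes intermediate results to save space. It is therefore not practical, and we report no experiments. We do not know whether a polynomial saving is possible with polynomial update and query time.

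## 7. APPENDIX

### 7.1 The Approximating Polynomial

We use the following result of de Wolf [24, Theorem 1], combined with Paturi's bound [5]. Let $1\le k\le W/2$ and $2^{-W}\le\delta\le1/3$. Then some real polynomial of degree $O(\sqrt{kW}+\sqrt{W\log(1/\delta)})$ is within $\delta$ of $\mathbf 1[s\ge k]$ for all $s\in\{0,\dots,W\}$.

PROOF OF LEMMA 3. Take $W=12kt$ and $\delta=\eta/2$. If $C$ is large enough, the cited result applies, the degree is at most $t$, and $3\cdot2^{-t}\le\eta$. Subtract the polynomial's value at zero and call the result $P$. Then $P(0)=0$, and $P$ has error at most $\eta$ on $\{0,\dots,W\}$. This proves the required inequality for $s\le W$.

On this range $|P|\le2$. The coefficient $b_j$ is the $j$-th forward difference of $P$ at zero, so $|b_j|\le2^{j+1}$.

Now let $s>W$, and put $z=s/(12k)>t$. Apply Newton interpolation at the points $0,12k,\dots,12kt$. The $j$-th difference is again at most $2^{j+1}$ in absolute value, so
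$$|P(s)|\le\sum_{j=0}^t2^{j+1}\frac{z^j}{j!}\le2\Big(\frac{2z}t\Big)^t\sum_{j=0}^t\frac{t^j}{j!}\le2\Big(\frac{2ez}t\Big)^t.$$
Since $e/6<1/2$, we conclude that
$$|P(s)-1|\le3\Big(\frac{2ez}t\Big)^t\le3\cdot2^{-t}\Big(\frac s{kt}\Big)^t\le\eta\binom{\lceil s/k\rceil}t.\qquad\square$$

### 7.2 Working Space

Step 4 is a packing linear program: it maximizes a nonnegative linear objective over nonnegative variables, subject to upper bounds on nonnegative linear forms. Luby and Nisan [17] give a deterministic NC algorithm that finds a feasible solution to such a program with at least $3/4$ of the optimal value. By Borodin's simulation [6], this can be done in space polylogarithmic in the size of the program.

We use this solution, with its entries rounded down to multiples of $2^{-2\ell}$. Rounding loses at most $2^{-\ell}\max_y\hat g(y)$. A unit point mass is feasible, so the loss is at most a quarter of the optimum. The rounded solution thus meets the requirement of Step 4.

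With this rounding, the weights in any round have a common denominator of $O(q^5\ell)$ bits. All arrays in a round, including the linear program, then have total length $2^{O(\ell)}$. The other steps involve only query evaluations, comparisons, medians, and sums, products and quotients of rationals. The sums run over index sets of size $2^{\mathrm{poly}(\ell)}$. Hence each bit produced by a round can be computed in $\mathrm{poly}(\ell)$ space, given access to the stored samples and to the bits produced by earlier rounds.

We never store those earlier bits. Each is recomputed on demand, from the sampled positions that had been read by its round. The recursion has depth at most $q^5$ and uses $q^5\mathrm{poly}(\ell)$ space.

Finally, the proof of Lemma 3 applies to any polynomial of degree at most $t$ that vanishes at zero and has error at most $\eta$ on $\{0,\dots,12kt\}$. One with rational coefficients can be found by a linear program of size $\mathrm{poly}(t)\le\mathrm{poly}(\ell)$.

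### 7.3 Proof of the Hardness Result

Let $G$ be an abelian group of order $N$. For $X\in\{\pm1\}^G$, obtain $\tilde X$ by replacing each entry, independently with probability $1/(2r)$, by a fresh uniform sign. Write $\mathsf H$ for entropy in bits. A sign with mean $\mu$ satisfies $\mu^2/2\le1-\mathsf H\le\mu^2$.

**LEMMA 9.** *Let $X^1,\dots,X^r$ be independent random elements of $\{\pm1\}^G$, each of entropy at least $N-\Delta$. For $\sigma\in G^r$, define $Y_\sigma(v)=\prod_j\tilde X^j(v+\sigma_j)$. The total variation distance of $Y_\sigma$ from uniform, averaged over uniform $\sigma$, is at most $\sqrt{N(4r\Delta/N)^r}$.*

PROOF. Let $O^j_z(\theta)$ be the observation that reveals each entry of $X^j$ other than $z$ independently with probability $\theta$. Order the entries by independent uniform times in $[0,1]$ and average the chain rule. This gives
$$\Delta\ge N-\mathsf H(X^j)=\sum_z\int_0^1\Big(1-\mathsf H\big(X^j(z)\mid O^j_z(\theta)\big)\Big)\,d\theta.$$
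The integrands are nonnegative and nondecreasing. Put
$$O^j_z=O^j_z\big(1-\tfrac1{2r}\big),\qquad a_j(z)=\mathbb E\Big[\mathbb E[X^j(z)\mid O^j_z]^2\Big].$$
Restricting the integrals to $[1-\frac1{2r},1]$ shows that $\sum_za_j(z)\le4r\Delta$.

Couple these observations with the noise, so that the revealed entries are exactly those not replaced. Fix $v$. All entries of $Y_\sigma$ other than $Y_\sigma(v)$ are determined by the observations $O^j_{v+\sigma_j}$ and by independent fresh signs. Given those observations, the conditional mean of $Y_\sigma(v)$ factors over $j$. Its expected square is at most $\prod_ja_j(v+\sigma_j)$. The chain rule now gives
$$N-\mathsf H(Y_\sigma)\le\sum_v\prod_ja_j(v+\sigma_j).$$
The average of the right side over $\sigma$ is at most $N(4r\Delta/N)^r$. Pinsker's and Jensen's inequalities finish the proof. □

PROOF OF THEOREM 1. *The tables.* Let $Q=4r$, $G=\mathbb Z_Q^d$ and $N=Q^d$, with $d$ large. Given $X^1,\dots,X^{2r}\in\{\pm1\}^G$, create one tuple for each $(j,z,\omega)\in[2r]\times G\times\mathbb Z_Q$. Thus $n=2rQN$. The tuples arrive in order of $j$.

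For each $a\in[d]$ and $\xi\in\mathbb Z_Q^{2r}$ there is an attribute $(a,\xi)$, with value $z_a-\xi_j$. One further attribute $*$ has value $(\omega,X^j(z))$. There are $dQ^{2r}+1=O_r(\log n)$ attributes, and together they form a key.

For $\sigma\in G^{2r}$, let $A_\sigma$ consist of $*$ and the $d$ attributes $(a,(\sigma_{1,a},\dots,\sigma_{2r,a}))$. On $A_\sigma$, a tuple has value $(z-\sigma_j,\omega,X^j(z))$. Call the $2r$ signs $X^j(v+\sigma_j)$ the *group* of $v$. These $N$ groups partition all the signs. Let $f_1$ be the fraction of groups that are constant, and $f_2$ the fraction with exactly $r$ positive signs. Then
$$\frac{D_1(A_\sigma)}n=\frac{2-f_1}{2r},\qquad\frac{D_r(A_\sigma)}n=\frac{1+f_2}{2r}.$$

Any other set of at most $d+1$ attributes omits $*$, or omits every attribute $(a,\xi)$ for some $a$. Varying $\omega$ or $z_a$, respectively, partitions the table into sets of $Q$ tuples with at most two projected values each. Such an attribute set has distinct ratio at most $2/Q=1/(2r)$.

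*Two distributions.* In both distributions $\sigma$ is uniform. In the *null* distribution, $X$ is uniform and independent of $\sigma$. In the *planted* distribution, the density of $X$ given $\sigma$, relative to uniform, is
$$\prod_{v\in G}\Big(1-\gamma\prod_{j=1}^{2r}X^j(v+\sigma_j)\Big),\qquad\gamma=\Big(1-\frac1{2r}\Big)^{2r}\ge\frac14.\tag{2}$$
In either case the groups are independent given $\sigma$.

Under the null distribution, $\mathbb Ef_1=2^{1-2r}$ and $\mathbb Ef_2=\binom{2r}r4^{-r}\ge1/(2\sqrt r)$. Planting multiplies these by $1-\gamma$ and $1-(-1)^r\gamma$, respectively. It therefore raises the mean of $D_1(A_\sigma)/n$ by at least $4\epsilon_1$, and changes the mean of $D_r(A_\sigma)/n$ by at least $4\epsilon_2$. By Hoeffding's inequality, deviations of $\epsilon_1$ or $\epsilon_2$ from these means have probability $e^{-\Omega_r(N)}$. So an algorithm for (a) or (b), queried on $A_\sigma$, distinguishes the distributions with advantage $1/3-o(1)$.

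For (c), let $\mu_0=(2-2^{1-2r})/(2r)$, which exceeds $1/(2r)$, and put $\beta=\mu_0+3\epsilon_1$. In the planted case, $A_\sigma$ is $\beta$-distinct with probability $1-o(1)$. In the null case, take a union bound over the $N^{2r}$ choices of $\sigma$. With probability $1-o(1)$, no set of at most $d+1$ attributes is $(\beta-\epsilon_1)$-distinct. The size of the output therefore distinguishes the distributions with the same advantage.

*Small memory cannot distinguish them.* Fix the algorithm's random bits. Its *transcript* records the memory after each of the $2r$ parts of each pass, and has $2rpM$ bits. The inputs that produce a given transcript form a product set $E_1\times\dots\times E_{2r}$. Put $\Delta=2rpM+10$, and suppose that $\Delta\le N^{1-1/r}/(400r)$.

Transcripts of null probability below $2^{-\Delta}$ have total null probability at most $2^{-10}$. Fix any other transcript. Conditioned on it under the null distribution, the $X^j$ are independent, and each has entropy at least $N-\Delta$. Under this conditional distribution, define
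$$Y(v)=\prod_{j\le r}\tilde X^j(v+\sigma_j),\qquad Y'(v)=-\prod_{j>r}\tilde X^j(v+\sigma_j).$$
For fixed $\sigma$, let $\varphi,\varphi'$ be their densities relative to uniform, and let $\tau,\tau'$ be their total variation distances from uniform. By Lemma 9, $\mathbb E_\sigma\tau$ and $\mathbb E_\sigma\tau'$ are at most $10^{-r}\le0.01$.

The density (2) equals $2^N\Pr[Y=Y'\mid X,\sigma]$. Given $\sigma$, the ratio of the planted to the null probability of our transcript is therefore $\mathbb E[\varphi\varphi']$, where the expectation is over a uniform point of $\{\pm1\}^G$. Moreover,
$$\mathbb E[\varphi\varphi']\ge\mathbb E\big[\min(\varphi,1)+\min(\varphi',1)-1\big]=1-\tau-\tau'.$$

The two joint distributions of $\sigma$ and the transcript are thus within total variation distance $0.02+2^{-10}$. This holds for every choice of the random bits, which contradicts the advantage $1/3-o(1)$. Hence $2rpM+10>N^{1-1/r}/(400r)$, and so $pM=\Omega_r(n^{1-1/r})$. □
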